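# Gibbs Sampling for Instrumental Quantile Regression in Nearly Linear Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Laplace type estimators replace the maximization of a criterion by an average along a Markov chain. They were proposed for discontinuous criteria with many local optima. Their complexity theory, however, assumes a criterion uniformly close to a quadratic and a chain started in the bulk of its target. This paper removes both requirements for linear instrumental quantile regression. The model has $d$ regressors, $O(d)$ instruments, a sub-Gaussian design, and errors with a Lipschitz density and exponential tails. The Gibbs sampler is run on the unsmoothed GMM criterion at a polylogarithmic temperature. It starts from a slightly randomized point anywhere in a fixed basin on which the population criterion is radially monotone. If $d\le n/\mathrm{polylog}\,n$, polynomially many steps give an estimator that is first-order equivalent to efficient GMM in Euclidean norm, and intervals whose coverage, averaged over coefficients, tends to the nominal level. If $d^2\le n/\mathrm{polylog}\,n$, two preliminary runs give the same conclusions at temperature one and without radial monotonicity. If $d^4\le n/\mathrm{polylog}\,n$, they hold for every coefficient. The proof corrects vector fields across the discontinuities of the criterion. It neither uses nor establishes mixing in total variation.

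## 1. Introduction

Several standard econometric criteria are hard to maximize. A leading case is instrumental quantile regression, whose GMM criterion is constant between hyperplanes and jumps across each of them. Chernozhukov and Hong (2003) proposed exponentiating such a criterion, simulating the resulting quasi-posterior, and reporting its mean and quantiles. They showed that these Laplace type estimators (LTE) are efficient in fixed dimension. They also argued that simulation may escape the curse of dimensionality when the local optima are numerous but the global one is pronounced.

The computational argument is the main reason to use the method, and it has been justified only locally. Belloni and Chernozhukov (2009) prove a polynomial bound for a chain confined to a ball of radius $O(\sqrt{d/n})$ near the true value, on which the criterion is uniformly close to a quadratic. Two questions remain. Does a chain started far away reach that ball? And does it work once the dimension is so large that the irregular part of the criterion is no longer small?

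This paper answers both questions for instrumental quantile regression with a sub-Gaussian design and light-tailed errors. The algorithm is the random-scan Gibbs sampler, and the indicator functions in the criterion are not smoothed. Shape restrictions are placed only on the population criterion, on a basin that does not shrink with $n$. If that criterion is radially monotone on the basin, one run of polynomial length at a polylogarithmic temperature yields an estimator that is efficient in Euclidean norm for all $d\le n/\mathrm{polylog}\,n$. This range is best possible up to logarithms, since consistency requires $d=o(n)$ even in Gaussian linear regression.

Section 2 defines the procedure and reviews related work. Section 3 states the results. Section 4 describes the computation and the idea of the proof, and Section 5 concludes. Proofs are in the appendix.

**Notation.** We write $\ell=\log n$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The dimension and the law of the data may depend on $n$.

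## 2. Laplace Type Estimation by Gibbs Sampling: Definition and Motivation

### 2.1 Motivation

The data $(Y_i,D_i,Z_i)\in\mathbb R\times\mathbb R^d\times\mathbb R^{d_z}$, $i\le n$, are iid and follow the model of Chernozhukov and Hansen (2005):
$$Y=D'\theta_0+\varepsilon,\qquad P(\varepsilon\le0\mid Z)=\tau .$$
The criterion is that of Example 3 in Chernozhukov and Hong (2003):
$$L_n(\theta)=-\frac n2\,g_n(\theta)'W_n\,g_n(\theta),$$
$$g_n(\theta)=\frac1n\sum_{i=1}^nZ_i\big(1\{Y_i\le D_i'\theta\}-\tau\big),\qquad W_n=\Big[\frac{\tau(1-\tau)}n\sum_{i=1}^nZ_iZ_i'\Big]^{-1}.$$
We call the hyperplane $\{\theta:D_i'\theta=Y_i\}$ *wall* $i$. The walls divide the parameter space into convex *cells*, and $L_n$ is constant on each cell.

A heuristic count, not used in the proofs, shows the difficulty. A typical segment of length $\sqrt{d/n}$ near $\theta_0$ crosses about $\sqrt{nd}$ walls. Each crossing changes $L_n$ by about $\sqrt{d/n}$, with an irregular sign. The irregular part of $L_n$ therefore has size about $(d^3/n)^{1/4}$, which is nearly $\sqrt n$ when $d$ is close to $n$. A comparison with a Gaussian target in the uniform norm loses the exponential of this quantity.

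### 2.2 Formal Definitions

For a compact convex $\Theta\subset\mathbb R^d$ and a temperature $T\ge1$, the quasi-posterior is
$$\pi(\theta)\propto e^{L_n(\theta)/T}\,1\{\theta\in\Theta\}.$$

**Definition 1.** One step of the *Gibbs sampler* picks $k\in\{1,\dots,d\}$ uniformly and redraws $\theta_k$ from $\pi(\cdot\mid\theta_{-k})$. Given a run $\theta^{(0)},\dots,\theta^{(B-1)}$, let $\bar\theta$ be its average and $c_k(a)$ the $a$-quantile of its $k$-th coordinate. The point estimate is $\bar\theta$. The interval for $\theta_{0k}$ is
$$I_k=\Big[\bar\theta_k+\frac{c_k(\alpha/2)-\bar\theta_k}{\sqrt T},\ \ \bar\theta_k+\frac{c_k(1-\alpha/2)-\bar\theta_k}{\sqrt T}\Big].$$

At $T=1$ this is the usual quasi-posterior quantile interval. The population quantities are
$$g=Eg_n,\qquad \Gamma=\nabla g,\qquad W=[\tau(1-\tau)EZZ']^{-1},\qquad J=\Gamma(\theta_0)'W\Gamma(\theta_0),$$
and we write $|g|_W^2=g'Wg$. The benchmark is the linear representation of efficient GMM,
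$$\theta^*=\theta_0-J^{-1}\Gamma(\theta_0)'Wg_n(\theta_0),$$
which has mean $\theta_0$ and variance $J^{-1}/n$.

**Definition 2.** An *$R$-start* is a law for $\theta^{(0)}$ that is supported in $\{\theta\in\Theta:|g(\theta)|_W\le R\}$ and has density at most $n^{C_0d}$. Here $C_0\ge2$ is the constant of Section 3.1. The law may depend on the data.

Adding uniform noise of radius $1/n$ to any chosen point satisfies the density bound.

### 2.3 Related Literature

The closest work is Belloni and Chernozhukov (2009). Their bound is much smaller than ours as a polynomial, but it requires the warm start and the quadratic approximation described above. Tang and Yang (2024) and Zhao and Tang (2026) give further warm-start bounds for pseudo-posteriors. Applegate and Kannan (1991), Belloni, Liang, Narayanan and Rakhlin (2015), and Zhang, Liang and Charikar (2017) allow rough objectives and control the roughness by its uniform norm. Bandeira, Maillard, Nickl and Wang (2023) show that even unimodal posteriors can defeat chains started far from the mode.

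For instrumental quantile regression, Zhu (2018) proves that exact GMM optimization is NP-hard in the worst case, and gives a Newton-type procedure that works from a fixed neighborhood in fixed dimension. Other approaches use smoothing (Kaplan and Sun, 2017), integer programming (Chen and Lee, 2018) or fixed points (Kaido and Wüthrich, 2021). We do not claim that Gibbs sampling is faster than these methods. The question here is whether simulation of the original discontinuous criterion works.

Several ingredients of the proof are borrowed.

- The use of entropy dissipation to obtain approximate stationarity without mixing follows Balasubramanian et al. (2022) and Liu et al. (2024).
- The transmission rule at a single wall is that of skew Brownian motion (Harrison and Shepp, 1981).
- Correctors come from homogenization theory (Kipnis and Varadhan, 1986), and cavity fields from spin glass theory (Mézard, Parisi and Virasoro, 1987).
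- The last step is Stein's method, in the form used by Chatterjee and Meckes (2008).

The new steps are Lemma 2, which corrects a vector field for all walls at once, whatever their heights, and Lemma 3, which justifies integration by parts under the law of a Gibbs sampler that may not have mixed.

## 3. Large Sample Properties

### 3.1 Assumptions

The constant $C_0\ge2$ does not depend on $n$ or $d$.

**ASSUMPTION 1 (*Design*).** We have $1/C_0\le\tau\le1-1/C_0$, $d\le d_z\le C_0d$ and $EZZ'\succeq I/C_0$. For all unit vectors $a$, $Ee^{(a'D)^2/C_0}\le2$ and $Ee^{(a'Z)^2/C_0}\le2$. Also $P\{|D|^2<d/(C_0\ell)\}\le n^{-2}$.

**ASSUMPTION 2 (*Errors*).** Given $(D,Z)$, $\varepsilon$ has a density $f_\varepsilon(\cdot\mid D,Z)$ that is bounded by $C_0$ and is $C_0$-Lipschitz. Also $Ee^{|\varepsilon|/C_0}\le2$.

**ASSUMPTION 3 (*Basin*).** The diameter of $\Theta$ is at most $C_0$. For some $q\in[1/C_0,C_0]$, the set $\Theta_0=\{\theta\in\Theta:|g(\theta)|_W\le2q\}$ contains $\theta_0$ and lies at distance at least $1/C_0$ from the boundary of $\Theta$. On $\Theta_0$,
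$$|\Gamma(\theta)'Wg(\theta)|\ge|\theta-\theta_0|/C_0 .$$

The next condition is used only where stated.

**ASSUMPTION 4 (*Radial Monotonicity*).** On $\Theta_0$, $(\theta-\theta_0)'\Gamma(\theta)'Wg(\theta)\ge|\theta-\theta_0|^2/C_0$.

### 3.2 Discussion of Assumptions

Assumptions 1 and 2 allow an intercept, dependent coordinates, heteroskedasticity and any number of endogenous regressors. They imply that
$$\Gamma(\theta)=E\big[f_\varepsilon(D'(\theta-\theta_0)\mid D,Z)\,ZD'\big]$$
is bounded and Lipschitz in operator norm.

Assumption 3 says that the population criterion has no other stationary point in one of its level sets. It implies that the eigenvalues of $J$ are bounded away from zero, and that $|g(\theta)|_W$ is comparable to $|\theta-\theta_0|$ on $\Theta_0$. It does not restrict the shape of the sample criterion, or of the population criterion outside $\Theta_0$.

By a Taylor expansion, Assumptions 1–3 imply Assumption 4 with $q$ replaced by a smaller constant $q'$ that is free of the dimension. Assumption 4 can also hold far from $\theta_0$.

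**Example.** Let $(Z,D,\varepsilon)$ be centered Gaussian, with $Z$ independent of $\varepsilon$, and let $\tau=1/2$. Put $h=\theta-\theta_0$ and $s^2=\mathrm{Var}(\varepsilon-D'h)$. Then $g(\theta)=E[ZD']h/(\sqrt{2\pi}\,s)$, and
$$h'\Gamma(\theta)'Wg(\theta)=|g(\theta)|_W^2\,\frac{E\varepsilon^2-h'E[D\varepsilon]}{s^2}.$$
With well-conditioned covariances, the inequality in Assumption 4 therefore holds on every bounded set on which $E\varepsilon^2-h'E[D\varepsilon]$ is bounded below by a positive constant. Under exogeneity this is every bounded set. $\square$

### 3.3 Convergence of Averages along the Chain

Let $\nu=\mathcal N(\theta^*,TJ^{-1}/n)$.

**THEOREM 1 (*Convergence from a Distant Start*).** *Suppose Assumptions 1–3 hold. There are constants $A$, $C$ and $n_0$, depending only on $C_0$, such that for $n\ge n_0$ the following holds on a set of samples of probability at least $1-C/n$.*

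*Let $T\ge1$ and $\ell^A\sqrt{dT/n}\le R\le q$. Suppose that either*

*(a) $T\ge\ell^A\sqrt d\,R$, or*

*(b) $T\ge\ell^A$ and Assumption 4 holds.*

*Then for every $R$-start, every $B\ge n^C$ and every 1-Lipschitz map $\Phi:\mathbb R^d\to\mathbb R^d$,*
$$E\Big|\frac1B\sum_{t<B}\Phi(\theta^{(t)})-\int\Phi\,d\nu\Big|+\Big|\int\Phi\,d\pi-\int\Phi\,d\nu\Big|\le\eta_n\sqrt{\frac dn},$$
*where the expectation is over the simulation only, and*
$$\eta_n=\ell^C\Big[\min\Big(\frac1{\sqrt T},\frac d{\sqrt n}\Big)+T^{2/3}\Big(\frac dn\Big)^{1/6}\Big].$$

The statistical error of $\theta^*$ has order $\sqrt{d/n}$. Take $\Phi$ to be the identity. When $\eta_n\to0$, the output of a single run, the exact quasi-posterior mean and $\theta^*$ all agree up to a vanishing fraction of that error.

### 3.4 Limit Results for Point Estimates and Confidence Intervals

In the next theorem every run has length at least $n^C$. The first run uses any $q$-start. Each later run starts uniformly in the ball of radius $1/n$ around the average of the previous run. The estimates come from the last run, and probabilities refer to both the data and the simulation.

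**THEOREM 2 (*Estimation and Inference*).** *Suppose Assumptions 1–3 hold. There are constants $A_1$ and $A_2$, depending only on $C_0$, such that the conclusions below hold in each of the following cases.*

| Case | Dimension | Further condition | Temperatures of successive runs |
|---|---|---|---|
| i | $d\le n/\ell^{A_2}$ | Assumption 4 | $\ell^{A_1}$ |
| ii | $d^{3/2}\le n/\ell^{A_2}$ | none | $\ell^{A_1}\sqrt d,\ \ \ell^{A_1}$ |
| iii | $d^2\le n/\ell^{A_2}$ | none | $\ell^{A_1}\sqrt d,\ \ \ell^{A_1},\ \ 1$ |

*For fixed $\alpha\in(0,1)$,*
$$|\bar\theta-\theta^*|=o_p\big(\sqrt{d/n}\big),\qquad \frac1d\sum_{k=1}^d\big|P\{\theta_{0k}\in I_k\}-(1-\alpha)\big|\to0 .$$
*If in addition $d^4\le n/\ell^{A_2}$, then*
$$|\bar\theta-\theta^*|=o_p(n^{-1/2}),\qquad \max_{k\le d}\big|P\{\theta_{0k}\in I_k\}-(1-\alpha)\big|\to0 .$$

## 4. Computation

On a coordinate line, $\pi$ is a step function with at most $n$ jumps. Sorting the jumps and updating $W_n^{1/2}g_n$ across them gives an exact conditional draw. When $\Theta$ is a ball or a box, this takes $O(n(d+\log n))$ arithmetic operations. The procedures in Theorem 2 therefore have polynomial cost. They use no bandwidth, step size or density estimate.

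The proof rests on integration by parts. For a smooth density $\pi\propto e^{L}$ and a vector field $w$,
$$\int(\operatorname{div}w+w'\nabla L)\,d\pi=0 .$$
Inward fields give concentration, and Stein's fields give approximate normality. Here $\nabla L$ is a surface measure on the walls, and the chain's law at the walls is not known.

We replace $w$ by a discontinuous field $v$ whose flux $\pi v$ cannot decrease across any wall. All surface terms then have the same sign and can be dropped. Inside the cells, the divergence of the correction contains a kernel estimate of $\Gamma$, which supplies the drift of the population criterion. The kernel appears only in the proof.

The resulting inequality needs only that one more Gibbs update hardly changes the law of the chain. The time-averaged law has this property after polynomially many steps, whether or not the chain has mixed.

## 5. Conclusion

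For instrumental quantile regression with a sub-Gaussian design and light-tailed errors, a slightly tempered Gibbs sampler computes the Laplace type estimator in polynomial time. This holds from any slightly randomized start in a radially monotone population basin, and in nearly linear dimension.

The exponents in the theorems have not been optimized and are too large to guide practical run lengths. The results do not cover Metropolis updates with a fixed step size, and they do not give mixing in total variation. Whether temperature one suffices when $d^2$ exceeds $n$ remains open.

## Appendix of Proofs

### A.1 Conventions

After a translation and linear changes of $Z$ and $\theta$ with bounded condition numbers, we may take $\theta_0=0$, $W=I$ and $J=I$. The sampler keeps its original axes, which matter only in Lemma 3.

Constants $c,C$ depend only on $C_0$, and $n$ is large. We write $a\lesssim b$ for $a\le\ell^Cb$. Exponents of $\ell$ are fixed in order of appearance and $A$ is fixed last, so none of them depends on $A$. The hypotheses of Theorem 1 give
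$$\sqrt{d/n}+R/T\le C\ell^{-A}.\tag{1}$$
Put
$$x_j(\theta)=D_j'\theta-Y_j,\qquad u_j=D_j/|D_j|,\qquad z_j=W_n^{1/2}Z_j,\qquad \hat g=W_n^{1/2}g_n,$$
so that $L_n=-n|\hat g|^2/2$. At a point of wall $j$, the superscripts $\pm$ denote limits from the side $\pm x_j>0$.

A vector field $v$ is *admissible* if it is supported in the interior of $\Theta$, is Lipschitz on each cell, and satisfies
$$\pi^+u_j'v^+\ge\pi^-u_j'v^-\quad\text{almost everywhere on each wall } j.\tag{2}$$
Derivatives of $v$ are always taken inside cells. The divergence theorem, applied cell by cell, gives $\int\operatorname{div}v\,d\pi\le0$. Multiplication by a nonnegative Lipschitz function preserves admissibility.

### A.2 Properties of the Sample

**LEMMA 1.** *With probability at least $1-C/n$, the walls are distinct and the following hold.*

*(a) $|z_j|\lesssim\sqrt d\lesssim|D_j|\lesssim\sqrt d$ and $|\varepsilon_j|+|D_j'\theta^*|\lesssim1$. For $i\ne j$, $|z_i'z_j|+|D_i'D_j|\lesssim\sqrt d$.*

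*(b) For every index set $I$, $\|\sum_Iz_jz_j'\|+\|\sum_ID_jD_j'\|\le C(d+|I|\ell)$. Hence, for every unit vector $a$, fewer than $d$ indices have $|a'z_j|>C\sqrt\ell$. The same is true for $D_j$.*

*(c) If $|I|\le d$, the off-diagonal part of $(u_i'u_j)_{i,j\in I}$ has norm $\lesssim\sqrt{|I|/d}$.*

*(d) For all $\theta\in\Theta$ and $b\in[d/n,1]$, $\#\{j:|x_j|\le b\}\lesssim nb$ and*
$$\Big\|\frac1{2nb}\sum_{|x_j|\le b}z_jD_j'-\Gamma(\theta)\Big\|\lesssim\sqrt{\frac d{nb}}+b .$$

*(e) $|\hat g(0)|+|\theta^*|\lesssim\sqrt{d/n}$ and $|\Gamma(0)'\hat g(0)+\theta^*|\lesssim d/n$. For all $\theta\in\Theta$,*
$$|\hat g(\theta)-\hat g(0)-g(\theta)|\lesssim\sqrt{d|\theta|/n}+d/n .$$

**Proof.** The walls are distinct because $\varepsilon$ has a conditional density. Bernstein's inequality and a net of the sphere give $\|W_n-I\|+|g_n(0)|\lesssim\sqrt{d/n}$, and hence the first two claims of (e). Adding a union bound over $I$ gives (b). These are the standard arguments in Vershynin (2012).

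In (a), the norm bounds and the bound on $D_i'D_j$ follow from Assumptions 1–2. Observation $j$ contributes $\lesssim d/n$ to $D_j'\theta^*$, and the rest of $\theta^*$ is independent of $D_j$. By the Sherman–Morrison formula, $|Z_i'W_nZ_j|\le|Z_i'W_{n,-i}Z_j|$, where $W_{n,-i}$ omits observation $i$. The vector $W_{n,-i}Z_j$ is independent of $Z_i$. This proves (a).

For (c), let $I_1,I_2$ be disjoint sets of size at most $k\le d$, and condition on $(D_i)_{i\in I_2}$. Take a net of the unit sphere of their span, and a union bound over $I_1,I_2$. This gives $\sum_{I_1}(D_j'y)^2\le Ck\ell$ for every unit $y$ in the span. By (b), the $I_1\times I_2$ block of $(D_i'D_j)$ then has norm $\lesssim\sqrt{kd}$. The off-diagonal part on $I$ is four times the average of such blocks over bipartitions of $I$.

For (d) and the rest of (e) we use the following consequence of Corollary 5.1 in Chernozhukov, Chetverikov and Kato (2014) and the inequality of Bousquet (2002). Suppose a class of functions is bounded by $M$, has second moments at most $\sigma^2$, and has uniform covering numbers at most $(C/t)^{Cd}$ at radius $tM$. Then with probability at least $1-n^{-3}$, all sample means differ from their expectations by at most $C(\sigma\sqrt{d\ell/n}+Md\ell/n)$.

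Apply this to the functions
$$1\{|x|\le b\},\qquad (a'Z)(\tilde a'D)1\{|x|\le b\},\qquad (a'Z)\big(1\{\varepsilon\le D'\theta\}-1\{\varepsilon\le0\}\big),$$
with $x=D'\theta-Y$, unit vectors $a,\tilde a$, and each linear form truncated at $C\sqrt\ell$. These classes are built from boundedly many VC classes of index $O(d)$. Their second moments are $\lesssim b$, $\lesssim b$ and $\lesssim|\theta|$, and we treat $b$ and $|\theta|$ in dyadic ranges. By (b), truncation affects fewer than $2d$ observations, whose total contribution is $\lesssim d$. It changes the expectations by at most $n^{-2}$. The smoothing bias in (d) is $O(b)$, and the error from $W_n$ is smaller than the stated bounds. ∎

From now on the sample is fixed and satisfies Lemma 1.

### A.3 Correcting a Vector Field

**LEMMA 2.** *Let $\rho\ge\sqrt{d/n}$ and $\kappa\ge1$. Put $\beta=\rho/T$ and $\delta=\kappa(\beta+\sqrt{d/n})$, and suppose $\delta\le\ell^{-C}$ for a large enough $C$. Let $w$ be a Lipschitz field supported in the interior of $\Theta$ and in $\{|\theta|\le\rho\}$. Then there is an admissible $v$ with $|v|\lesssim|w|$ and $\|\nabla v\|_\infty\le n^C(\|w\|_\infty+\|\nabla w\|_\infty)$ such that, almost everywhere,*
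$$\Big|\operatorname{div}v-\operatorname{div}w+\frac nT\,\hat g'\Gamma v\Big|\lesssim(\delta+\kappa^{-1/2})\,n\beta|w|+\delta\sqrt d\,\|\nabla w\|_F .\tag{3}$$
*Moreover:*

*(i) $|v-w|\lesssim(\delta+\sqrt d\,\beta)|w|$;*

*(ii) $|p'(v-w)|\lesssim(\delta+1/T)\rho|w|$ for $p=\theta$ and for $p=\theta^*$;*

*(iii) if $w(\theta)=-h\theta$ with a scalar $h\ge0$, then $|v-w|\lesssim(\delta+1/T)^{1/2}h\rho$.*

**Proof. Part 1: wall heights.** Let $|\theta|\le\rho$, so that $|\hat g|\lesssim\rho$. Let $\hat g^{(j)}$ be $\hat g$ with its $j$-th indicator replaced by $1/2$, and define
$$\beta_j=z_j'\hat g^{(j)}/T,\qquad t_j=\tanh(\beta_j/2).$$
Across wall $j$, the value $\beta_j$ does not change and $\pi^+/\pi^-=e^{-\beta_j}$. Every other $t_i$ changes by $\lesssim\sqrt d/(nT)$. Also $|\beta_j-z_j'\hat g/T|\lesssim d/(nT)\le\delta\beta$.

Put $b=\kappa d/n$, and call $j$ *active* if $|x_j|\le b$. There are $\lesssim\kappa d$ active indices. All sums, vectors and matrices below are indexed by them. By Lemma 1(b), $|\beta_j|\lesssim\beta$ outside a set $H$ of fewer than $d$ indices, and
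$$\sum_H\beta_j^2\lesssim d\beta^2,\qquad\sum t_j^2\lesssim\kappa d\beta^2,\qquad\sum|t_j|\lesssim\kappa d\beta .\tag{4}$$

Let $U$ have rows $u_j'$. Let $G=UU'-I$, with columns $G_j$, and let $S=\operatorname{diag}(|t_j|^{1/2})$. The matrix $G$ has zero diagonal and entries $\lesssim d^{-1/2}$. Also $\|U\|^2\lesssim\kappa$ and $\|U_H\|\lesssim1$, where $U_H$ keeps the rows in $H$. Together with (4), this gives
$$\|SU\|^2\lesssim\delta+\min(1,\sqrt d\,\beta),\qquad|G_j|+\|SG\|\lesssim\sqrt\kappa,$$
$$|SG_j|^2\lesssim\delta,\qquad\|SUU'S\|_F\lesssim\delta\sqrt d .\tag{5}$$

We next show that $\|SGS\|\le1/4$. The set $H_1=\{j:|t_j|>\sqrt\beta\}$ lies in $H$ and has $\lesssim d\beta$ elements. By Lemma 1(c), the $H_1\times H_1$ block of $G$ has norm $\lesssim\sqrt\beta$. The rows of $SU$ outside $H_1$ form a matrix of squared norm $\lesssim\kappa\beta+\sqrt\beta$. Hence $\|SGS\|\lesssim\delta^{1/4}$, which suffices.

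Now let $\Lambda$ be any diagonal matrix with $|\Lambda_{jj}|\le2|t_j|$. A Neumann series shows that
$$P:=(I-\Lambda G)^{-1}\Lambda=SKS\quad\text{with}\quad\|K\|\le4 .$$
For any vectors $p$ and $e$,
$$a=\Lambda(p+Ga)+e\quad\Longrightarrow\quad a=Pp+(I+PG)e .\tag{6}$$
The same statements hold when one index is deleted.

**Part 2: construction.** Let $\delta_1=\ell^{C_1}\delta\le1$, with $C_1$ fixed in Part 3. Put
$$\omega=\delta_1\beta|w|/\sqrt d,\qquad\chi_j=\operatorname{sign}(x_j)\,(1-|x_j|/b)_+ .$$
Define $v=w+U'a$, where $a$ and $y$ solve
$$y=Uw+Ga,\qquad a_j=\chi_j(t_jy_j+s_j),\qquad s_j=\delta_1|t_j||y_j|+\omega .\tag{7}$$
In the variable $Sy$ this is a fixed-point problem with Lipschitz constant at most $2\|SGS\|\le1/2$. It therefore has a unique solution, and the solution is zero where $w=0$. We set $v=0$ for $|\theta|>\rho$. Note that $u_j'v=y_j+a_j$.

Apply (6) with $\Lambda_{jj}=\chi_j(t_j+\delta_1|t_j|\operatorname{sign}y_j)$, $p=Uw$ and $e=\omega\chi$. Since $|\chi|\lesssim\sqrt{\kappa d}$ and $\omega\kappa\sqrt d\le\delta|w|$, the bounds (5) give
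$$|v-w|\lesssim\|SU\|\,|SUw|+\delta|w|,\qquad|v|+|a|+|y_H|\lesssim|w|,\qquad|y|\lesssim\sqrt\kappa\,|w| .\tag{8}$$
The exponents in (8) do not depend on $C_1$. Claim (i) follows.

For $p=\theta$ or $p=\theta^*$, we have $|p|\lesssim\rho$, and $|u_j'p|\lesssim d^{-1/2}$ for active $j$. For $p=\theta$ this uses $D_j'\theta=x_j+\varepsilon_j$. Splitting the sums at $H$ gives
$$|p'(v-w)|\le\sum(2|t_j||y_j|+\omega)|u_j'p|\lesssim\delta\rho|w|+d^{-1/2}|t_H||y_H|\lesssim(\delta\rho+\beta)|w|,$$
$$|SU\theta|^2\lesssim\kappa\beta\rho^2+d^{-1/2}|t_H||U_H\theta|\lesssim\delta\rho^2+\beta\rho .$$
Since $\beta=\rho/T$, the first line proves (ii). The second line and (8) prove (iii).

**Part 3: admissibility.** Take a point that lies on wall $j$ and on no other wall, and write $\Delta$ for jumps across it. For $i\ne j$,
$$\Delta a_i=\Lambda_{ii}\Delta y_i+e_i,\qquad|\Lambda_{ii}|\le2|t_i^+|,\qquad|e_i|\le2|\Delta t_i||y_i^-| .$$
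Thus $|e|\lesssim\sqrt{\kappa d}\,|w|/(nT)$. Apply (6) with index $j$ deleted and $p=G_j\Delta a_j$. This gives
$$\Delta y_j=(G_j'PG_j)\Delta a_j+G_j'(I+PG)e,$$
and so, by (5),
$$|\Delta y_j|\lesssim\delta|\Delta a_j|+\kappa\sqrt d\,|w|/(nT).$$
By (7), $|\Delta a_j|\le2(s_j^++s_j^-)/\delta_1$. Also $s_j^\pm\ge\omega\ge\ell^{C_1}\kappa\sqrt d\,|w|/(nT)$. For large $C_1$ we therefore have
$$|\Delta y_j|\le(s_j^++s_j^-)/2 .$$

Since $e^{\mp\beta_j/2}(1\pm t_j)=1/\cosh(\beta_j/2)$, the difference of the two sides of (2) is a positive multiple of
$$\frac{\Delta y_j}{\cosh(\beta_j/2)}+e^{-\beta_j/2}s_j^++e^{\beta_j/2}s_j^-\ \ge\ \frac{\Delta y_j+(s_j^++s_j^-)/2}{\cosh(\beta_j/2)}\ \ge\ 0 .$$

**Part 4: divergence.** Inside a cell the $t_j$ are constant. Applying (6) to increments shows that $v$ is Lipschitz there, with the stated polynomial bound. For active $j$ we have $\nabla\chi_j=-D_j/b$ almost everywhere. Differentiate (7) and apply (6) with the $\Lambda$ of Part 2:
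$$\begin{aligned}\operatorname{div}v-\operatorname{div}w={}&\operatorname{tr}(U'PU\nabla w)+\nabla\omega'\,U'(I+PG)\chi\\&-\frac1b\sum_j|D_j|(t_jy_j+s_j)\big[(I+G)(I+PG)\big]_{jj}.\end{aligned}$$

Hölder's inequality for Schatten norms gives $\|U'PU\|_F\le4\|SUU'S\|_F$. So the first term is $\lesssim\delta\sqrt d\,\|\nabla w\|_F$. The second term is $\lesssim\kappa\sqrt d\,|\nabla\omega|\lesssim\delta\|\nabla w\|_F$.

In the third term, the identity $P=\Lambda+\Lambda GP$ shows that the diagonal entry equals $1+(1+\Lambda_{jj})G_j'PG_j$. This differs from $1$ by $\lesssim\delta$. Also $|D_j|/b\lesssim n/(\kappa\sqrt d)$. We now make three replacements.

1. Replace the diagonal entry by $1$ and drop $s_j$. Since $\sum|t_j||y_j|\lesssim\kappa\sqrt d\,\beta|w|$, the error is $\lesssim\delta n\beta|w|$.
2. Replace $y_j$ by $u_j'v=y_j+a_j$. Since $\sum|t_j||a_j|\lesssim\sqrt{\kappa d}\,\beta|w|$, the error is $\lesssim\kappa^{-1/2}n\beta|w|$.
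3. Replace $2t_j$ by $z_j'\hat g/T$. Outside $H$ each difference is $\lesssim\delta\beta$, for a total error $\lesssim\delta n\beta|w|$. On $H$ the total error is $\lesssim n\beta|w|/\kappa$, by (4).

What remains is $-(2bT)^{-1}\sum_j(z_j'\hat g)(D_j'v)$. Lemma 1(d), with $b\le\delta$, now gives (3). ∎

### A.4 Integration by Parts without Mixing

Let $\Pi_k$ be the Gibbs update of coordinate $k$. Let $\mathcal M$ be the set of probability measures on $\Theta$ with density at most
$$\exp\{(L_n+0.55\,nR^2)/T\}.$$
This set is convex and is preserved by each $\Pi_k$.

By Lemma 1(e), $|\hat g-g|\le0.01R$ on $\Theta$. Also $nR^2/T\ge\ell^{2A}d$, and the densities in $\mathcal M$ are at most $e^{Cn}$. Hence every $\mu\in\mathcal M$ satisfies
$$\mu\{|g|>1.1R\}+\mu\{\min_j|x_j|<e^{-n^3}\}\le e^{-\ell^2}.\tag{9}$$

Put $m=\lceil\ell^2\rceil$. For a function $0\le\zeta\le1$, the inequality $\zeta^{m-1}\le2\zeta^m+2^{1-m}$ gives
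$$\int\big(\zeta^m-\tfrac14\zeta^{m-1}\big)\,d\mu\le s\quad\Longrightarrow\quad\mu\{\zeta=1\}\le2^{-m}+2s .\tag{10}$$

**LEMMA 3.** *Let $\gamma$ be a fixed negative power of $n$. Suppose $\mu\in\mathcal M$ and $\|\mu-\mu\Pi_k\|_{L^1}\le\gamma$ for all $k$. Then every admissible $v$ supported in $\{|g|\le2R\}$ satisfies*
$$\int\operatorname{div}v\,d\mu\le n^C\sqrt\gamma\,\big(\|v\|_\infty+\|\nabla v\|_\infty\big),$$
*with $C$ independent of $\gamma$.*

**Proof.** Let $f=d\mu/d\pi$ and $f_k=E_\pi[f\mid\theta_{-k}]$. The hypothesis says that
$$\int|f-f_k|\,d\pi\le\gamma,\quad\text{where } f_k\text{ is constant along axis }k.\tag{11}$$

Choose $k_0=\lfloor d/\ell^C\rfloor$ so that, by Lemma 1(c), any $k_0$ of the $u_j$ have Gram matrix at least $I/2$. For $0<r\le n^{-2}$, let
$$\Omega_r=\big\{\theta:\ |g(\theta)|\le2R,\ \ \#\{j:|x_j|\le r\}\le k_0\big\}.$$
In Parts 1–3 we assume $d\ge\ell^{C_2}$, with $C_2$ fixed in Part 3. Parts 1 and 2 use the sampler's coordinates.

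**Part 1: two walls are rarely both close.** We show that for $0<s\le1/2$,
$$\mu\{\theta\in\Omega_r:\text{ two of the }|x_j|\text{ are at most }sr\}\le n^C(s^2+\gamma).\tag{12}$$

Fix the two indices $i,j$, and let $F$ be the corresponding subset. By (9) we may discard the points with $\min_l|x_l|<e^{-n^3}$. Partition the space into cubes of side $r/n^2$. By averaging over shifts of the partition, we can arrange that at least half of the $\mu$-mass of $F$ is at distance at least $r/(4dn^2)$ from the faces of its cube. Keep only this part of $F$.

For a cube $Q$ that meets $F$, let $I(Q)$ be the set of indices $l$ with $|x_l|\le r/2$ somewhere in $Q$. It contains $i$ and $j$ and has at most $k_0$ elements. Put $r'=r/n^5$ and fix $(p_i,p_j)\in[1,2]^2$. Set $p_l=1$ for the other indices. For each intersection of $Q$ with a cell, choose a vector $e$ with
$$D_l'e=p_l\,r'\operatorname{sign}(x_l)\quad\text{for }l\in I(Q),\qquad|e|\le nr' .$$
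Such a vector exists by the choice of $k_0$. Translation by $e$ moves away from every nearby wall.

Join $\theta\in F$ to $\theta+e$ through the points $\theta+\lambda e$. Here $\lambda$ starts at $0$, then equals $e^{-n^4}$, and then grows by factors of at most $1+n^{-3}$ until it reaches $1$. Make each increment one coordinate at a time. This takes at most $n^9$ axis moves.

All intermediate points stay in the cube and the cell of $\theta$. Indeed, the first increment is smaller than the distance to every wall. Each later increment changes $x_l$, for $l\in I(Q)$, by at most $\lambda r'/n$, while $|x_l|\ge\lambda r'$. Each intermediate point is therefore an injective, $\pi$-preserving function of $\theta\in F$. By (11), each axis move changes the $\mu$-mass of the translated set by at most $2\gamma$. So the final image of $F$ has mass at least $\mu(F)-2n^9\gamma$.

Now let $(p_i,p_j)$ range over a grid of mesh $2sn^5$. The images are disjoint, because their ranges of $(|x_i|,|x_j|)$ are disjoint. There are at least $(2sn^5)^{-2}$ of them, and their masses sum to at most one. This proves (12).

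**Part 2: fields supported in $\Omega_r$.** We show that if $v$ is admissible and vanishes outside $\Omega_r$, then
$$\int\operatorname{div}v\,d\mu\le n^C\sqrt\gamma\,\big(\|v\|_\infty/r+\|\nabla v\|_\infty\big).\tag{13}$$

Put $h=\sqrt\gamma\,r/n^3$, and let $Q_y$ be the cube of side $h$ centered at $y$. Let $\phi$ be a probability density supported in $Q_0$ with $\phi\le Ch^{-d}$ and $|\nabla\phi|\le n^Ch^{-d-1}$. A plateau with margins of width $h/(4d)$ has these properties. Write $\phi_y=\phi(\cdot-y)$.

Each $\phi_yv$ is admissible, and $v=\int\phi_yv\,dy$. So for any numbers $c_y\ge0$,
$$\int\operatorname{div}v\,d\mu\le n^C\Big(\frac{\|v\|_\infty}h+\|\nabla v\|_\infty\Big)\int h^{-d}\int_{Q_y\cap\Omega_r}|f-c_y|\,d\pi\,dy .\tag{14}$$
It suffices to choose the $c_y$ so that the double integral is at most $n^C\gamma$.

If two walls meet the ball of radius $nh$ about $y$, take $c_y=0$. By (12) with $s=\sqrt\gamma$, these $y$ contribute at most $n^C\gamma$.

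Otherwise, let $c_y$ be the Lebesgue average of $f$ on $Q_y+e_y$. Here $e_y=0$ if no wall meets $Q_y$. If a wall meets $Q_y$, then $e_y$ is its normal of length $2\sqrt d\,h$, pointing to the side on which $\pi$ is larger. There are at most $2n+1$ possible values of $e_y$.

Join $\theta\in Q_y$ to $\theta'\in Q_y+e_y$ by $d$ axis moves, making first those that have positive inner product with $e_y$. Along this path $\pi$ is never smaller than $\pi(\theta)$. For fixed $e_y$ and fixed $\theta'-\theta$, the intermediate points are fixed translates of $\theta$. By (11), the integral of $|f(\theta)-f(\theta')|\,\pi(\theta)$ over the relevant $\theta$ is at most $2d\gamma$. Average over $\theta-y$ and $\theta'-y$, and sum over the values of $e_y$. These $y$ contribute at most $2d(2n+1)\gamma$, and (13) follows.

**Part 3: many walls are rarely all close.** Let $\psi$ be the even function that equals $1$ on $[0,1]$, equals $x^{-1/2}$ on $[1,M]$, decreases linearly to $0$ on $[M,2M]$, and vanishes afterwards. Then
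$$(x\psi)'\ge\psi/2-2M^{-1/2}1\{|x|\le2M\}.$$
Define
$$N_r(\theta)=\sum_j\psi(x_j/r),\qquad w_0(\theta)=\sum_jx_j\,\psi(x_j/r)\,D_j/|D_j|^2 .$$
Take $M=\ell^C$ with $C$ large. Since $2Mr\le d/n$, both sums have $\lesssim d$ nonzero terms, with an exponent that does not depend on $M$. Lemma 1 then gives
$$\operatorname{div}w_0\ge\frac{N_r}2-\frac{k_0}{100},\qquad|w_0|\lesssim r,\qquad\|\nabla w_0\|_F\lesssim\sqrt d,\qquad|\nabla N_r|\lesssim\frac dr .$$

Let $\zeta$ be a Lipschitz cutoff in the variable $N_r/k_0$, equal to $1$ on $[1/2,3/4]$ and supported in $[1/4,1]$. Then $|\nabla\zeta|\lesssim1/r$. Let $w$ be $\zeta^mw_0$ times a cutoff that equals $1$ on $\{|g|\le1.2R\}$ and vanishes outside $\{|g|\le2R\}$. This field vanishes outside $\Omega_r$.

Correct $w$ by Lemma 2, with $\kappa=1$ and $\rho=CR$. By (1) and (3), on $\{|g|\le1.1R\}$,
$$\operatorname{div}v\ge\Big(\frac{k_0}{10}-\ell^C(nr+\delta d)\Big)\zeta^m-\ell^C\sqrt d\,\zeta^{m-1}\ge\frac{k_0}{20}\Big(\zeta^m-\frac14\zeta^{m-1}\Big),$$
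provided $C_2$ and then $A$ are large. Also $\|v\|_\infty/r+\|\nabla v\|_\infty\le n^C$, uniformly in $r$. Combining (9), (10) and (13) gives
$$\mu\{k_0/2\le N_r\le3k_0/4\}\le n^C\sqrt\gamma .$$

Let $r$ decrease from $r_0=n^{-2}$ to below $e^{-n^3}/(2M)$, by factors $1-n^{-2}$. This takes at most $n^6$ steps, and each step changes $N_r$ by at most $C/n$. Outside the sets in (9), $N_r$ ends at zero. So if $N_{r_0}\ge k_0/2$, then $N_r\in[k_0/2,3k_0/4]$ at one of these scales. Therefore
$$\mu\{N_{r_0}\ge k_0/2\}\le n^C\sqrt\gamma .\tag{15}$$

**Part 4: conclusion.** Multiply the given field $v$ by a cutoff that equals $1$ when $N_{r_0}\le k_0/2$ and equals $0$ when $N_{r_0}\ge k_0$. Apply (13) to the product and (15) to the remainder. This proves the lemma for $d\ge\ell^{C_2}$.

Suppose finally that $d<\ell^{C_2}$. Every ball of radius $n^{-3}$ that meets $\{|g|\le2R\}$ meets $\lesssim d$ walls. By Lemma 1(b) and (1), the oscillation of $L_n/T$ on that ball is at most $\ell^CdR/T\le1$. Repeat Part 2 with $r=n^{-2}$, with $\{|g|\le2R\}$ in place of $\Omega_r$, and with $c_y$ equal to the average of $f$ on $Q_y$ for every $y$. Along each path, $\pi$ is now at least $\pi(\theta)/3$. So (12) is not needed, and the same bound follows. ∎

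### A.5 Proof of Theorem 1

**Part 1: approximate stationarity.** Let $\mu_0\in\mathcal M$, and let $\mu_t$ be the law after $t$ steps. We have $\mathrm{KL}(\mu_0\|\pi)\le n^2$. Convexity and the chain rule for relative entropy give
$$\mathrm{KL}(\mu_{t+1}\|\pi)\le\mathrm{KL}(\mu_t\|\pi)-\frac1d\sum_k\mathrm{KL}(\mu_t\|\mu_t\Pi_k).$$
Put $\mu=B_0^{-1}\sum_{t<B_0}\mu_t$. Sum over $t$, and use convexity and Pinsker's inequality. This yields
$$\|\mu-\mu\Pi_k\|_{L^1}\le\gamma:=n^2/\sqrt{B_0}.$$
Hence Lemma 3 applies to $\mu$ when $B_0$ is a large power of $n$.

**Part 2: localization.** Let $\rho_0=\ell^{C_3}\sqrt{dT/n}$, and take a level $\lambda\in[\rho_0,1.1R]$. Let $\zeta$ be a cutoff in the variable $|g|/\lambda$, equal to $1$ on $[1,1.1]$ and supported in $[0.5,1.5]$. Define
$$w=-\zeta^m\,\Gamma'g\quad\text{in case (a)},\qquad w=-\zeta^m\,\theta\quad\text{in case (b)}.$$
By Assumption 3 or 4, and Lemma 1(e), we have $-\hat g'\Gamma w\ge c\lambda^2\zeta^m$. Also $\|\nabla w\|_F\lesssim\sqrt d\,\zeta^{m-1}$.

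Correct $w$ by Lemma 2, with $\rho=C\lambda$ and with $\kappa$ a large power of $\ell$. Use Lemma 2(i) in case (a) and Lemma 2(iii) in case (b). In both cases $|v-w|\lesssim\ell^{-A/2}\lambda\zeta^m$. Choosing $\kappa$, $C_3$ and $A$ in this order, we obtain from (3)
$$\operatorname{div}v\ge\frac{cn\lambda^2}{2T}\,\zeta^m-\ell^Cd\,\zeta^{m-1}\ge\frac{cn\lambda^2}{2T}\Big(\zeta^m-\frac14\zeta^{m-1}\Big).$$
Lemma 3 and (10) bound the mass of $\{\lambda\le|g|\le1.1\lambda\}$. Summing over $O(\ell)$ levels and using (9),
$$\mu\{|g|>\rho_0\}\le n^C\sqrt\gamma .\tag{16}$$

**Part 3: Gaussian approximation.** Let $\sigma^2=T/n$, and let $\varphi$ be a 1-Lipschitz real function. By approximation we may take it to be smooth. With $\xi\sim\mathcal N(0,I)$, define
$$\Psi(\theta)=-\int_0^\infty\Big[E\varphi\big(\theta^*+e^{-t}(\theta-\theta^*)+\sigma\sqrt{1-e^{-2t}}\,\xi\big)-\int\varphi\,d\nu\Big]dt .$$
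This function solves the Stein equation
$$\sigma^2\operatorname{div}\nabla\Psi-(\theta-\theta^*)'\nabla\Psi=\varphi-\int\varphi\,d\nu .$$
Differentiation gives $|\nabla\Psi|\le1$. Gaussian integration by parts and Bessel's inequality give $\|\nabla^2\Psi\|_F\le1/\sigma$.

Let $w$ be $\nabla\Psi$ times a cutoff that equals $1$ on $\{|g|\le2\rho_0\}$ and vanishes outside $\{|g|\le3\rho_0\}$. Correct it with $\rho=C\rho_0$ and $\kappa=(n/d)^{1/3}$, so that $\delta+\kappa^{-1/2}\lesssim(d/n)^{1/6}$. On $\{|g|\le\rho_0\}$, Lemma 1(e) and the Lipschitz property of $\Gamma$ give
$$|\Gamma'\hat g-(\theta-\theta^*)|\lesssim\rho^2+\sqrt{d\rho/n}\lesssim\rho\,(dT/n)^{1/4}.$$
Lemma 2(i) and (ii) give
$$|(\theta-\theta^*)'(v-w)|\lesssim\rho\big[\delta+\min(1/T,\sqrt d\,\beta)\big].$$

Multiply (3) by $\sigma^2$. On the same set we obtain $\sigma^2\operatorname{div}v\ge\varphi-\int\varphi\,d\nu-e_n$, where
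$$e_n=\ell^C\sqrt{\frac{dT}n}\,\Big[\min\Big(\frac1T,\frac d{\sqrt{nT}}\Big)+\Big(\frac{dT}n\Big)^{1/6}\Big]\ge\frac1n .$$
Apply Lemma 3 and (16), and take $B_0$ to be a large enough power of $n$. Since $-\varphi$ is also 1-Lipschitz,
$$\Big|\int\varphi\,d\mu-\int\varphi\,d\nu\Big|\le2e_n\qquad\text{for every }\mu_0\in\mathcal M.\tag{17}$$

Integrating over the ball of radius $1/n$ about the origin gives $\int e^{L_n/T}\ge e^{-\ell^Cd}$. Hence $\pi\in\mathcal M$, and (17) holds with $\mu=\pi$. This bounds the second term in the theorem.

**Part 4: a single run.** An $R$-start has density at most $\exp\{(L_n+0.52\,nR^2)/T\}$, and so does every later state. Such a law remains in $\mathcal M$ after conditioning on any event of probability at least $n^{-10d}$.

Divide the run into blocks of length $B_0$. Let $X_i$ be the average of $\Phi-\int\Phi\,d\nu$ over block $i$. Let $\bar X_i$ be its conditional mean given the past up to and including the first state of that block. We have $|X_i|\le C$.

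For a unit vector $a$, the event $\{a'\bar X_i>2e_n\}$ has probability less than $n^{-10d}$. Otherwise, conditioning on it would contradict (17) with $\varphi=a'\Phi$. A $1/2$-net of the sphere with at most $5^d$ points then gives $E|\bar X_i|\le4e_n+Cn^{-9}$.

The variables $X_i-\bar X_i$ are bounded martingale differences. If there are at least $n^4$ blocks, their average and any incomplete block contribute at most $Cn^{-2}$ in expectation. The first term in the theorem is therefore at most $5e_n$. Finally, $7e_n\le\eta_n\sqrt{d/n}$ after enlarging $C$. ∎

### A.6 Proof of Theorem 2

Take $A$ and $C$ large enough for Theorem 1 to hold both with $q$ and with the constant $q'$ of Section 3.2. Choose $A_1>\max(A,2C)+1$, and then choose $A_2$ large.

**Part 1: the runs.** In case i, apply Theorem 1(b) with $R=q$.

In cases ii and iii, apply Theorem 1(a) with $R=q$ to the first run. Its average is within $O_p(\ell^C\sqrt{dT/n})=o_p(1)$ of $\theta_0$. With probability tending to one, the second run therefore has a $q'$-start, and Theorem 1(b) applies to it.

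In case iii, the average of the second run is within $O_p(\sqrt{d/n})$ of $\theta_0$. With probability tending to one, the third run has an $R$-start with $R=\ell^{A+1}\sqrt{d/n}$. Condition (a) holds at $T=1$ because $d^2\le n/\ell^{A_2}$.

In every case $\eta_n\to0$ for the last run. If $d^4\le n/\ell^{A_2}$, then also $\sqrt d\,\eta_n\to0$. Taking $\Phi(\theta)=\theta$ proves both claims about $\bar\theta$.

**Part 2: the intervals.** Return to the original coordinates. Fix $a\in(0,1)$ and $\epsilon>0$. Let $\sigma_k^2=T(J^{-1})_{kk}/n$, and let $c_k^*$ be the $a$-quantile of $\mathcal N(\theta_k^*,\sigma_k^2)$. Apply Theorem 1 to the 1-Lipschitz map with coordinates
$$\Phi_k(\theta)=\min\{(\theta_k-c_k^*-\epsilon\sigma_k)_+,\ \epsilon\sigma_k\}.$$

Suppose $c_k(a)>c_k^*+2\epsilon\sigma_k$. Then the average of $\Phi_k$ along the run exceeds $\int\Phi_k\,d\nu$ by at least $c_{a,\epsilon}\sigma_k$, for a constant $c_{a,\epsilon}>0$. The number of such $k$ is therefore $O_p(d\eta_n^2)$. The same bound holds for downward deviations, and for the number of $k$ with $|\bar\theta_k-\theta_k^*|>\epsilon/\sqrt n$.

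Let $z_{1-\alpha/2}$ be the standard normal quantile. For all but $O_p(d\eta_n^2)$ coordinates, the endpoints of $I_k$ are then within $C\epsilon/\sqrt n$ of
$$\theta_k^*\pm z_{1-\alpha/2}\sqrt{(J^{-1})_{kk}/n}.$$
By the Berry–Esseen theorem, $\sqrt n(\theta_k^*-\theta_{0k})/\sqrt{(J^{-1})_{kk}}$ is asymptotically standard normal, uniformly in $k$. Letting $n\to\infty$ and then $\epsilon\to0$ proves the claim about average coverage. If $d\eta_n^2\to0$, there are no exceptional coordinates with probability tending to one, which proves the last claim. ∎

## References

Applegate, D. and R. Kannan (1991). Sampling and integration of near log-concave functions. *Proceedings of STOC*.

Balasubramanian, K., S. Chewi, M. Erdogdu, A. Salim and S. Zhang (2022). Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. *Proceedings of COLT*.

Bandeira, A., A. Maillard, R. Nickl and S. Wang (2023). On free energy barriers in Gaussian priors and failure of cold start MCMC for high-dimensional unimodal distributions. *Philosophical Transactions of the Royal Society A* 381.

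Belloni, A. and V. Chernozhukov (2009). On the computational complexity of MCMC-based estimators in large samples. *Annals of Statistics* 37.

Belloni, A., T. Liang, H. Narayanan and A. Rakhlin (2015). Escaping the local minima via simulated annealing: optimization of approximately convex functions. *Proceedings of COLT*.

Bousquet, O. (2002). A Bennett concentration inequality and its application to suprema of empirical processes. *Comptes Rendus Mathématique* 334.

Chatterjee, S. and E. Meckes (2008). Multivariate normal approximation using exchangeable pairs. *ALEA* 4.

Chen, L.-Y. and S. Lee (2018). Exact computation of GMM estimators for instrumental variable quantile regression models. *Journal of Applied Econometrics* 33.

Chernozhukov, V., D. Chetverikov and K. Kato (2014). Gaussian approximation of suprema of empirical processes. *Annals of Statistics* 42.

Chernozhukov, V. and C. Hansen (2005). An IV model of quantile treatment effects. *Econometrica* 73.

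Chernozhukov, V. and H. Hong (2003). An MCMC approach to classical estimation. *Journal of Econometrics* 115, 293–346. arXiv:2301.07782.

Harrison, J. M. and L. Shepp (1981). On skew Brownian motion. *Annals of Probability* 9.

Kaido, H. and K. Wüthrich (2021). Decentralization estimators for instrumental variable quantile regression models. *Quantitative Economics* 12.

Kaplan, D. and Y. Sun (2017). Smoothed estimating equations for instrumental variables quantile regression. *Econometric Theory* 33.

Kipnis, C. and S. R. S. Varadhan (1986). Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions. *Communications in Mathematical Physics* 104.

Liu, K., S. Mohanty, P. Raghavendra, A. Rajaraman and D. Wu (2024). Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. *Proceedings of FOCS*.

Mézard, M., G. Parisi and M. Virasoro (1987). *Spin Glass Theory and Beyond*. World Scientific.

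Tang, R. and Y. Yang (2024). On the computational complexity of Metropolis-adjusted Langevin algorithms for Bayesian posterior sampling. *Journal of Machine Learning Research* 25.

Vershynin, R. (2012). Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing: Theory and Applications*. Cambridge University Press.

Zhang, Y., P. Liang and M. Charikar (2017). A hitting time analysis of stochastic gradient Langevin dynamics. *Proceedings of COLT*.

Zhao, W. and R. Tang (2026). Subsampling approximations to Gibbs posteriors with non-smooth losses. arXiv:2611.38721.

Zhu, Y. (2018). Learning non-smooth models: instrumental variable quantile regressions and related problems. arXiv:1805.06855.
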